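# Minimax-Optimal Learning of Discounted Transmission Policies over an Unknown Gilbert-Elliott Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—A transmitter sends either aggressively or conservatively over a Gilbert-Elliott channel with unknown statistics. Following Wu and Krishnamachari, we count the slots in which it uses a policy whose discounted value is more than $\epsilon$ below the optimum. Let $\beta$ be the discount factor and $B$ a bound on the channel correlation. For small $\epsilon$, we prove that the minimax value of this regret over $t$ slots is, up to factors that depend only on the rewards,**

$$\min\left\{t,\ \frac{1}{\epsilon^2}\left[\frac{1}{(1-\beta)^2}+\frac{1}{(1-\beta)(1-B)}+\frac{\ln(2+\epsilon^2t)}{1-\beta B}\right]\right\}.$$

**The algorithm that attains this rate has bounded regret whenever the optimal policy retries after a failure. It can also be run without knowing $B$. This adds a term of order $\ln t/(1-\beta)$, which we show to be unavoidable.**

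## I. Introduction

A wireless transmitter that picks a high data rate risks losing its packet, but it finds out whether the channel was good. A low rate is safe and tells it nothing. When the channel statistics are unknown, the same risky transmissions must serve both to track the channel and to learn its law.

Wu and Krishnamachari [1] studied this problem for a positively correlated Gilbert-Elliott channel with discounted rewards. They treated each $K$-conservative policy, which waits $K$ slots after a failure, as an arm of a bandit. Their main result [1, Thm. 5.3] is that the UCB-P algorithm spends $O(K_{max}(K_{max}+T_{max})\ln t)$ slots on arms that are not nearly optimal. UCB-P needs a bound $B<1$ on the correlation. The truncation levels $K_{max}$ and $T_{max}$ grow at least like $1/(1-B)$ and $1/(1-\beta)$, and the $O(\cdot)$ hides the inverse squared gaps of the UCB1 analysis [2]. Removing the need for $B$ and learning faster were left open.

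We settle both questions up to constant factors. Our algorithm has a finite-time regret bound with no hidden dependence on the channel. Its coefficient of $\ln t$ is at most of order $1/(\epsilon^2(1-\beta B))$, which stays finite at $B=1$, and the regret stops growing if the optimal $K$ is finite. We prove matching lower bounds in $t$, $\epsilon$, $\beta$ and $B$ jointly, with no logarithmic gap. The main tool is a bound on the loss from retrying too early. It shows how accurately the channel must be known in order to trust a given arm.

Several other works are related. For a known channel, threshold policies are analyzed by Laourine and Tong [3] and by Liu and Zhao [4]. Nayyar *et al.* [5] use policies as arms for two non-identical channels. The closest learning result besides [1] is that of Filippi *et al.* [6], who treat an equivalent single-channel model under the average reward. With transition probabilities bounded away from 0 and 1, they obtain reward regret $O(t^{2/3}\ln^{1/3}t)$, and $O(\ln t)$ under a margin condition. Ortner *et al.* [7] obtain $\tilde O(\sqrt t)$ reward regret for general restless bandits, with constants that depend on mixing times. For a different two-state model with a finite parameter set, Meshram *et al.* [8] show that Thompson sampling has a logarithmic term that does not scale with the number of waiting policies. Hira *et al.* [9] study the value of prior knowledge in Markovian bandits when the benchmark is the best fixed action. Counting $\epsilon$-suboptimal steps is also the idea behind the sample complexity of exploration [10] and lenient regret [11]. We know of no earlier lower bound, and no sharper upper bound, for the criterion of [1].

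We borrow three ideas. Fitting a confidence region inside a zone where one policy is nearly optimal comes from [6]. Our monitoring rule is a simple test of power one in the sense of Robbins [12]. The lower bounds use the change of measure of Lai and Robbins [13], in the form given in [14].

Section II sets up the problem. Section III bounds the loss of each arm on a known channel, and Section IV selects an arm from an estimate. Section V presents the algorithm and its regret bound. Section VI proves the lower bounds, and Section VII concludes.

## II. Model

The channel is a Markov chain with a bad state 0 and a good state 1. It moves from state $i$ to the good state with probability $\lambda_i$. We write it as $\theta=(p,q)$, where $p=\lambda_0>0$ and $q=1-\lambda_1>0$. As in [1], the correlation $\alpha=1-p-q$ is nonnegative. For $B\in[0,1]$, let $\Theta_B$ be the set of channels with $\alpha\le B$, so that $\Theta_1$ contains all channels. For a discount factor $\beta\in(0,1)$, put

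$$\mu=\frac{p}{p+q},\qquad \tau=\frac1{1-\alpha},\qquad H=\frac1{1-\beta},\qquad \nu=\frac1{1-\alpha\beta}.$$

Then $\frac12\min\{H,\tau\}\le\nu\le\min\{H,\tau\}$. We write $\tau_B$ and $\nu_B$ for the values at $\alpha=B$. In particular $\nu_1=H$.

In each slot the transmitter takes one of two actions.

- Sending conservatively (SC) earns $R_1$ and reveals nothing.
- Sending aggressively (SA) reveals the state. It earns $R_2>R_1$ in the good state (a *success*) and $-C<R_1$ in the bad state (a *failure*).

We subtract $R_1$ from all rewards and divide by $R_2+C$. Then SC earns 0, a success earns $1-c$, and a failure earns $-c$, where $c=(R_1+C)/(R_2+C)\in(0,1)$. **The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $c$.**

The *belief* is the conditional probability that the current state is good. Its value $k$ slots after a failure, with no observation in between, is

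$$b_k=\mu(1-\alpha^k)=p\sum_{n=0}^{k-1}\alpha^n,\qquad b_0=0.$$

For $k\ge1$, *arm $k$* is the $(k-1)$-conservative policy. It uses SA unless the latest SA was a failure fewer than $k$ slots ago. Its states are the beliefs $b_1,\dots,b_k$ and $\lambda_1$. *Arm $\infty$* always uses SC, and its states are $b_1,b_2,\dots$.

Let $V(b)$ be the optimal expected discounted reward from belief $b$, and let $V_k(b)$ be that of arm $k$. The *loss* $\ell(k)$ is the supremum of $V-V_k$ over all states of arm $k$. The arm is *$\epsilon$-optimal* if $\ell(k)\le\epsilon$. Our $\epsilon\in(0,1]$ plays the role of $\epsilon+\delta$ in [1].

A learner chooses an arm in each slot from its past observations, possibly at random. Its regret $\mathrm{Reg}_\theta(t)$ is the expected number of slots among $1,\dots,t$ in which the chosen arm is not $\epsilon$-optimal and the outcome is not a success. A success earns the largest possible reward, and for this reason the proof in [1] also leaves out the runs of successes that prolong a period. The remark after Theorem 5.5 covers stricter ways of counting.

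The upper bounds hold for any initial state. In the lower bounds the channel is bad in slot 0.

## III. The Optimal Policy and the Cost of Retrying Early

We use one known fact [1, Thm. 3.1] (see also [3], [4]): there is a threshold $\rho$ such that it is optimal to use SA at beliefs $b\ge\rho$ and SC at beliefs $b<\rho$.

Define $w_n=1+(1-c)(\beta+\dots+\beta^n)$, with $w_0=1$, and

$$J_k=p\sum_{n=0}^{k-1}w_n\alpha^n,\qquad k^*=\min\{k\ge1:J_k\ge c\},$$

where $\min\emptyset=\infty$. The sequence $J_k$ is nondecreasing. Since $1\le w_n\le n+1$, and by summing the series,

$$b_k\le J_k\le kb_k,\qquad \mu\le J_\infty=\mu\nu(1-c\alpha\beta)\le\mu\nu. \tag{1}$$

Put $\Delta=(c-J_\infty)^+$. The optimal arm is already known in closed form [1], [4], and $k^*-1$ is another expression for the smallest optimal $K$. What we need from the next theorem is its loss bounds.

*Theorem 3.1:* (a) We have $\ell(k^*)=0$, and for every finite $k\le k^*$,

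$$\ell(k)\le\frac{(c-J_k)^+}{(1-c)(1-\beta^k)}. \tag{2}$$

(b) We have $\ell(\infty)\ge J_\infty-c$, and $\ell(k)\ge\Delta$ for every finite $k$.

*Proof:* Let $a=1-\beta c$ and $h=1/(1-\beta\lambda_1)$. Suppose that, from belief $b$, we use SA until the first failure and then receive a continuation value $W$. If there are $L$ successes, then $E\sum_{i<L}\beta^i=hb$, and so $E\beta^L=1-(1-\beta)hb$. The total value is therefore

$$Q(b,W)=ahb-c+\beta\big(1-(1-\beta)hb\big)W.$$

The coefficient of $W$ lies in $[0,1]$.

The value $W_k=V_k(b_1)$ solves $W_k=\beta^{k-1}Q(b_k,W_k)$. Hence

$$W_k=H\,\frac{ahb_k-c}{D_k},\qquad D_k=A_k+\beta hb_k,\qquad A_k=\sum_{n=0}^{k-1}\beta^{-n}. \tag{3}$$

Also $W_k\to0=W_\infty$.

Put $g_k=1-\beta p\sum_{n<k}(\alpha\beta)^n\ge1-b_k>0$. Since $h/\nu=1+\beta hp$,

$$\beta^k(D_{k+1}-D_k)=1+\beta hp(\alpha\beta)^k=\frac h\nu g_k.$$

From (3),

$$\begin{aligned}\frac{\beta^kD_kD_{k+1}}{H}(W_{k+1}-W_k)&=c\,\frac h\nu g_k-ahp\sum_{n<k}\alpha^n\big(1-(\alpha\beta)^{k-n}\big)\\&=\frac h\nu\Big(c-p\sum_{n<k}\alpha^n\big[c\beta^{n+1}+a(1+\dots+\beta^n)\big]\Big).\end{aligned}$$

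The square bracket equals $w_n$. Combining the last two displays gives

$$W_{k+1}-W_k=H\,\frac{c-J_k}{g_k}\Big(\frac1{D_k}-\frac1{D_{k+1}}\Big). \tag{4}$$

Thus $k^*$ is the smallest maximizer of $W_k$.

(a) Started at $b_1$, the threshold policy acts as some arm $k^\circ$, because $\lambda_1\ge b_j$ for all $j$. This arm maximizes $W_k$, so $k^\circ\ge k^*$. Hence $V(b_j)=\beta^{1-j}W_{k^*}$ for all finite $j\le k^*$. In particular, $\ell(\infty)=0$ if $k^*=\infty$.

Let $k\le k^*$ be finite. For $j\le k$, the loss of arm $k$ at $b_j$ is $\beta^{1-j}(W_{k^*}-W_k)$. If $\lambda_1\ge\rho$, its loss at $\lambda_1$ is $Q(\lambda_1,W_{k^*})-Q(\lambda_1,W_k)\le W_{k^*}-W_k$. If $\lambda_1<\rho$, then $V$ vanishes at all states of the arm and $W_k\le0$. In that case $Q(\cdot,W_k)$ is increasing, so the loss at $\lambda_1$ is at most the loss at $b_k$. In both cases,

$$\ell(k)=\beta^{1-k}(W_{k^*}-W_k).$$

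For $k\le i<k^*$ we have $g_i\ge1-J_i>1-c$ and $c-J_i\le c-J_k$. Summing (4) gives

$$W_{k^*}-W_k\le\frac{H(c-J_k)^+}{(1-c)A_k}.$$

Since $A_k=H\beta^{1-k}(1-\beta^k)$, this proves (2).

(b) Direct substitution gives $Q(\mu,0)=(h/\nu)(J_\infty-c)$, and $h/\nu\ge1$. If $J_\infty>c$, then $V(b_j)\ge Q(b_j,0)\to Q(\mu,0)\ge J_\infty-c$. If $J_\infty<c$, then $W_k\le0$ by (4). Hence $V_k(b_k)=Q(b_k,W_k)\le Q(\mu,0)\le-\Delta$, while $V\ge0$. ■

## IV. Certified K-Conservative Policies

We now turn an estimated channel into an arm, together with a radius within which that arm can be trusted. Errors are measured on a relative scale:

$$d(\theta,\theta')=\max\{|\ln(p/p')|,\ |\ln(q/q')|\}.$$

Primes and hats mark quantities computed from $\theta'$ and $\hat\theta$.

*Lemma 4.1:* With $d=d(\theta,\theta')$, we have $|\ln(b_k/b_k')|\le2d$ and $|\ln(J_k/J_k')|\le3d$ for $1\le k\le\infty$, and $|\ln(\nu/\nu')|\le d$. For finite $k\ge1$,

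$$1-b_{k-1}\le\frac{\partial\ln b_k}{\partial\ln p}\le1,\qquad -1\le\frac{\partial\ln b_k}{\partial\ln q}\le0. \tag{5}$$

*Proof:* Let $\gamma=p+q=1-\alpha$. Then $|\ln(\gamma/\gamma')|\le d$, and $1/\nu=1-\beta+\beta\gamma$ gives the claim on $\nu$.

Let $f(\alpha)=\sum_{n<k}\alpha^n$. Comparing coefficients gives $0\le df/d\alpha\le f\sum_{n<k-1}\alpha^n$. Since $b_k=pf$, this proves (5). It also shows that $\ln f$ is 1-Lipschitz in $\ln\gamma$, which gives the claim on $b_k$.

Now let $f(\alpha)=\sum_{n<k}w_n\alpha^n$. We have $(n+1)w_{n+1}-nw_n=w_n+(n+1)(1-c)\beta^{n+1}\le2w_n$. Hence $0\le\gamma\,df/d\alpha\le2f$, so $\ln f$ is 2-Lipschitz in $\ln\gamma$. This gives the claim on $J_k=pf$. The case $k=\infty$ follows by taking limits. ■

Fix the constants

$$\eta=\min\{1-c,\tfrac12\},\qquad \kappa=10/\eta,\qquad \sigma=\eta\epsilon/2,\qquad x_k=\sigma(1-\beta^k).$$

Given $\hat\theta\in\Theta_1$, define

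$$\hat k=\min\{k\ge1:\hat J_k\ge ce^{-x_k}\},\qquad r=\begin{cases}x_{\hat k}/6,&\hat k<\infty,\\ \frac16\min\{\eta/2,\ \ln(c/\hat J_\infty)\},&\hat k=\infty.\end{cases} \tag{6}$$

We always have $r\le\eta/12$. If $\hat k=\infty$, then $\hat J_\infty\le ce^{-\sigma}$, so $r\ge\sigma/6$. The rule leans toward retrying early, which is the case that (2) controls. We will also use

$$\frac1{1-y^k}\le1+\frac1{k(1-y)}\qquad(0\le y<1), \tag{7}$$

which follows from $1-y^k\ge k(1-y)y^k$.

*Theorem 4.2:* (a) If $d(\theta,\hat\theta)\le r$, then $\hat k\le k^*$ and arm $\hat k$ is $\epsilon$-optimal for $\theta$. If in addition $\hat k=\infty$, then $r\gtrsim\epsilon+\Delta$.

(b) For every finite $k\le\hat k$, we have $\hat b_{k-1}\le1-\eta$.

(c) If $\hat k<\infty$, then $\hat k\hat b_{\hat k}\ge c/2$ and $\hat\mu\hat\nu\ge c/2$. In all cases,

$$\frac1r\le\frac6\sigma\Big(1+\frac H{\hat k}\Big)\le\frac6\sigma\Big(1+H\sqrt{2\hat p/c}\Big). \tag{8}$$

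*Proof:* (a) Suppose $k=\hat k$ is finite. If $k\ge2$, then $x_k\le2x_{k-1}$, so Lemma 4.1 gives $J_{k-1}<ce^{-x_{k-1}+x_k/2}\le c$. Hence $k\le k^*$, which is also true if $k=1$. Moreover $J_k\ge ce^{-3x_k/2}\ge c-3x_k/2$. By (2), $\ell(k)\le3\sigma/(2(1-c))\le\epsilon$.

Suppose $\hat k=\infty$. Then $J_\infty\le e^{3r}\hat J_\infty<c$, so $k^*=\infty$ and the loss is zero. Either $r=\eta/12$, or $\hat J_\infty=ce^{-6r}$ and so $\Delta\le c(1-e^{-9r})\le9r$. Together with $r\ge\sigma/6$, this gives $r\gtrsim\epsilon+\Delta$.

(b) For $2\le k\le\hat k$ we have $\hat b_{k-1}\le\hat J_{k-1}<c\le1-\eta$, and $\hat b_0=0$.

(c) The first two claims follow from (1) and $\hat J_{\hat k}\ge ce^{-\sigma}\ge c/2$. Since $\hat b_k\le k\hat p$, they give $\hat k^2\hat p\ge c/2$. Now (8) follows from (7) if $\hat k<\infty$, and from $r\ge\sigma/6$ otherwise. ■

## V. Online Learning for an Unknown Channel

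The algorithm estimates the channel with constant confidence, plays the arm given by (6), and keeps testing its estimate. Two difficulties remain. Arm $\infty$ produces no data, so it has to be interrupted, and as rarely as possible. Also, the time scale $\tau$ on which to do so is unknown. We first describe the statistics, then the schedule of interruptions, and then the algorithm.

### A. Cycles and Estimation

A *cycle with gap $k$* starts just after a failure. It uses SC for $k-1$ slots and then SA until the next failure. It has exactly $k$ slots that are not successes. If it has $L\ge1$ successes, we call them a *burst* of length $L$. Given the past, a burst occurs with probability $b_k$, and its length is geometric with mean $1/q$.

Consider a list of cycles with gaps $k_i$, containing $X$ bursts and $Z$ successes in total. Put $\Lambda(\theta')=\sum_ib'_{k_i}$. For $X\ge1$, the *misfit* of $\theta'$ is

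$$F(\theta')=\max\Big\{\Big|\ln\frac{\Lambda(\theta')}X\Big|,\ \Big|\ln\frac{q'Z}X\Big|\Big\}.$$

*Lemma 5.1:* Suppose that each gap is determined by the past, and that the list ends at an almost surely finite stopping time with $EX\le v$. With probability at least $0.99$, the true channel satisfies

$$|\Lambda(\theta)-X|\le15\sqrt v,\qquad |qZ-X|\le15\sqrt v. \tag{9}$$

If (9) holds and $X\ge\max\{v/4,3600\}$, then $F(\theta)\le60/\sqrt X$.

*Proof:* Let $L_i$ be the number of successes in cycle $i$, and let $\xi_i=\mathbf 1\{L_i\ge1\}$. Both $\xi_i-b_{k_i}$ and $qL_i-\xi_i$ are martingale differences with conditional variance at most $b_{k_i}$. By optional stopping and Fatou's lemma, each stopped sum has second moment at most $E\Lambda(\theta)=EX\le v$. By Chebyshev's inequality, (9) fails with probability at most $2/225$. The last claim follows from $|\ln(1+y)|\le2|y|$ for $|y|\le1/2$. ■

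*Lemma 5.2:* Let $0<\kappa x\le\eta/4$. Suppose that two channels $\theta,\theta'$ both have misfit at most $x$, and that $b'_{k_i-1}\le1-\eta$ for all $i$. Then $d(\theta,\theta')\le\kappa x$.

*Proof:* We have $|\ln(q/q')|\le2x$ and $|\ln(\Lambda(\theta)/\Lambda(\theta'))|\le2x$. Put $q_0=\min\{q,q'\}$. By (5),

$$|\ln\Lambda(p,q_0)-\ln\Lambda(p',q_0)|\le4x. \tag{10}$$

For $u$ between $p$ and $p'$, the point $(u,q_0)$ lies in $\Theta_1$, and $\Lambda(u,q_0)$ is increasing in $u$. If also $|\ln(u/p')|\le\kappa x$, then (5) gives

$$b_{k_i-1}(u,q_0)\le(1-\eta)e^{(2+\kappa)x}\le(1-\eta)e^{\eta/2}\le1-\eta/2.$$

On this range, $\ln\Lambda(u,q_0)$ therefore has slope at least $\eta/2$ in $\ln u$. If $|\ln(p/p')|>\kappa x$, the left side of (10) would be at least $\kappa x\eta/2=5x$, a contradiction. ■

### B. The Sparse Schedule

The *sparse schedule with parameter $n\ge3600$* consists of blocks $l=0,1,2,\dots$. All cycles in block $l$ have gap $2^l$. The block first runs cycles until a burst occurs or $\lceil50\nu_B/c\rceil$ cycles have been used. If a burst of length $L$ occurred, it then runs $\lceil4800\,n\min\{L,H\}/c\rceil$ further cycles. The first burst thus serves as a rough measurement of the unknown time scale.

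*Lemma 5.3:* Let $\theta\in\Theta_B$ and $l_0=\lceil\log_2\tau\rceil$.

(a) Every block has $\lesssim nH$ cycles. If $k^*=\infty$ and $M\ge\nu_B+n\nu$, then the expected number of cycles begun in the first $t$ slots of the schedule is $\lesssim M\ln(2+t/M)$.

(b) Suppose $\mu\nu\ge c/2$. If $b_{2^l}\ge\mu/4$, and in particular if $l\ge l_0$, then block $l$ has at least $n$ bursts with probability at least $0.99$ given the past.

*Proof:* (a) The first claim follows from $\nu_B\le H$. If $k^*=\infty$, then $\mu\le c$ by (1). Hence $1/q\le\tau/(1-c)$ and $E\min\{L,H\}\lesssim\nu$, so a block has $\lesssim M$ cycles in expectation. The $i$-th cycle of block $l$ begins no earlier than slot $i2^l$, so at most $t2^{-l}$ of its cycles begin by slot $t$. Finally,

$$\sum_{l\ge0}\min\{M,t2^{-l}\}\lesssim M\ln(2+t/M). \tag{11}$$

(b) If $l\ge l_0$, then $b_{2^l}\ge(1-1/e)\mu$. Whenever $b_{2^l}\ge\mu/4$, we have $b_{2^l}\ge c/(8\nu)\ge c/(8\nu_B)$. So the first part of the block has no burst with probability at most $e^{-50/8}<0.002$.

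The first burst has $L<\tau/300$ with probability at most $q\tau/300\le1/300$. Otherwise $\min\{L,H\}\ge\nu/300$, and the number of further bursts is binomial with mean at least $2n$. By Chebyshev's inequality, it is below $n$ with probability at most $2/n$. These three probabilities sum to less than $0.01$. ■

### C. The Algorithm

Each cycle is run with a *base arm* $k_0$ and a gap $k\le k_0$. If $k=k_0$, the base arm is played throughout. If $k<k_0$, the base arm is played for $k-1$ slots, and then arm 1 is played until the next failure.

---

**Algorithm 1** Estimate, Certify, Monitor (ECM)

**Input:** $c,\beta,\epsilon$ and $B\in[0,1]$. Take $B=1$ if nothing is known about the channel.

**Initialization:** Set $m_0=\lceil10^8\kappa^4/(c\sigma^2)\rceil$ and $n_0=\lceil H^2m_0\rceil$. Play arm 1 until the first failure.

**Repeat** the following round, discarding all earlier data each time.

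1. *Estimate.* With base arm $\infty$, run $n_0$ cycles of gap 1. If they contain fewer than $m_0$ bursts, follow the sparse schedule with parameter $m_0$ until the total is $m_0$. Using all these cycles, choose by a fixed rule some $\hat\theta\in\Theta_1$ with $F(\hat\theta)\le60/\sqrt X$. If there is none, end the round.

2. *Certify.* Compute $\hat k$ and $r$ from (6). Set $m=\lceil(120\kappa/r)^2\rceil$.

3. *Monitor.* With base arm $\hat k$, run batches of cycles, numbered $j=0,1,\dots$, and compute $X$, $\Lambda$ and $F$ separately for each batch.
   - If $\hat k<\infty$, batch $j$ uses gap $\min\{2^j,\hat k\}$. If $\hat k=\infty$, one sparse schedule with parameter $m$ runs through all batches.
   - A batch ends as soon as $X=m$ or $\Lambda(\hat\theta)\ge2m$.
   - The batch *accepts* if $X=m$ and $F(\hat\theta)\le r/\kappa$. Otherwise it *rejects*.
   - End the round as soon as rejections outnumber acceptances.

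---

In the analysis we imagine that an interrupted stage is continued, which only increases the counts to be bounded. We also use the following union bound over subsets:

$(*)$ If each of $j$ successive events has probability at most $0.01$ given the past, then at least half of them occur with probability at most $2^j(0.01)^{j/2}=5^{-j}$.

*Lemma 5.4:* Let $\theta\in\Theta_B$ and $d=d(\theta,\hat\theta)$. Given the past, a batch accepts with probability at most $0.01$ if $d>r$, and with probability at least $0.99$ if $d\le r/(4\kappa)$. Each round lasts forever with probability at least $1/2$.

*Proof:* Apply Lemma 5.1 to a batch with $v=m$, and assume (9). If $X=m$, then $F(\theta)\le r/(2\kappa)$. So if the batch accepts, Lemma 5.2 and Theorem 4.2(b) give $d\le r$. This proves the first claim.

If $d\le r/(4\kappa)$, then $\Lambda(\hat\theta)\le e^{2d}(m+15\sqrt m)<2m$. The batch therefore ends with $X=m$, and $F(\hat\theta)\le F(\theta)+2d\le r/\kappa$. This proves the second claim.

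In the estimation stage, $X=\max\{m_0,X_0\}$, where $X_0$ is binomial with parameters $n_0$ and $p$. Apply Lemma 5.1 with $v=m_0+n_0p$. On the event (9), the bounds $X\ge m_0$ and $\Lambda(\theta)\ge n_0p$ give $2X\ge v-15\sqrt v\ge v/2$. Thus $F(\theta)\le60/\sqrt X$, and $\hat\theta$ exists.

With probability at least $0.99$, every gap $k$ in this stage has $b_{k-1}\le1/2$. This is clear if $\mu\le1/2$. Otherwise, let $l$ be the last index with $b_{2^l-1}\le1/2$. Then $2b_{2^l}\ge b_{2^{l+1}}>1/2$. By Lemma 5.3(b), the stage goes beyond block $l$ with probability at most $0.01$.

We can now apply Lemma 5.2, with the true channel in the role of $\theta'$. With probability at least $0.98$,

$$d\le\frac{120\kappa}{\sqrt v}\le\frac{0.012\,\sigma\sqrt c}{\kappa\sqrt{1+H^2p}}.$$

Then $\hat p\le2p$, and (8) gives $1/r\le14\sqrt{1+H^2p}/(\sigma\sqrt c)$. Hence $d\le r/(4\kappa)$. By $(*)$, such a round ends with probability at most $\sum_{j\ge1}5^{-j}=1/4$. Since $0.98\cdot\frac34>\frac12$, the last claim follows. ■

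*Theorem 5.5:* For every $B\in[0,1]$, $\theta\in\Theta_B$, $\epsilon\in(0,1]$ and $t\ge1$, the regret of ECM satisfies

$$\mathrm{Reg}_\theta(t)\lesssim\frac{H(H+\tau)}{\epsilon^2}+\Big(\nu_B+\frac\nu{\epsilon^2}\Big)\ln\big(2+\min\{\epsilon^2t,k^*\}\big). \tag{12}$$

In particular, it is bounded in $t$ if $k^*<\infty$. If $k^*=\infty$, then

$$\limsup_{t\to\infty}\frac{\mathrm{Reg}_\theta(t)}{\ln t}\lesssim\nu_B+\frac\nu{(\epsilon+\Delta)^2}. \tag{13}$$

*Proof:* We assign a charge to each cycle of gap $k$. If its base arm is not $\epsilon$-optimal, the charge is $k$. Otherwise the charge is 1 if $k$ is smaller than the base arm, and 0 if they are equal. The charge bounds the regret incurred in the cycle.

Let $\Phi(t)$ be the expected charge, in one round, of the cycles begun in the first $t$ slots of their stage. Rounds start afresh after a failure, and by Lemma 5.4 their expected number is at most 2. Hence $\mathrm{Reg}_\theta(t)\le1+2\Phi(t)$.

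Write $G=H(H+\tau)/\epsilon^2$ and $d=d(\theta,\hat\theta)$. Note that $\epsilon^{-2}\le m_0\lesssim\epsilon^{-2}$.

*Step 1: estimation.* Let $\Gamma$ be the sum of the gaps in this stage. If $\mu\nu\ge c/2$, then by Lemma 5.3(b) block $l_0+i$ is reached with probability at most $100^{-i}$. The gaps in block $l$ sum to $\lesssim2^lm_0H$. Therefore

$$E\Gamma\lesssim n_0+m_0H2^{l_0}\lesssim G\qquad\text{if }\mu\nu\ge c/2. \tag{14}$$

By (1), this covers the case $k^*<\infty$.

If $k^*=\infty$, the base arm is optimal and each cycle is charged 1. By Lemma 5.3(a) with $M=\nu_B+m_0\nu$, the expected charge is $\lesssim n_0+(\nu_B+\nu/\epsilon^2)\ln(2+\epsilon^2t)$.

*Step 2: monitoring with $\hat k=\infty$.* Condition on $\hat\theta$. Here $r\ge\sigma/6$, so $m\le m_0$. If $k^*=\infty$, then Lemma 5.3(a) applies with the same $M$ as in Step 1.

If $k^*<\infty$, then $d>r$ by Theorem 4.2(a). At least one batch ends during any block that has $m$ or more bursts. So the round reaches block $l_0+i$ only if one of the following happens:

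- at least half of the preceding $i$ blocks have fewer than $m$ bursts;
- at least half of the first $\lceil i/2\rceil$ batches accept.

By Lemmas 5.3(b) and 5.4 and by $(*)$, this has probability at most $2\cdot5^{-i/2}$. The expected charge is therefore

$$\lesssim mH2^{l_0}\sum_{i\ge0}(2/\sqrt5)^i\lesssim G.$$

*Step 3: monitoring with $\hat k<\infty$.* Condition on $\hat\theta$. Batch $j$ has gap $k_j=\min\{2^j,\hat k\}$ and consists of $N_j\le3m/\hat b_{k_j}$ cycles. By (8), $m\lesssim\epsilon^{-2}(1+H^2/\hat k^2)$. The ratio $k/\hat b_k$ is nondecreasing in $k$, and by (7) it is at most $1/\hat p+k/\hat\mu$. With Theorem 4.2(c), we obtain

$$k_jN_j\lesssim\frac1{\epsilon^2}\Big(\frac1{\hat p}+\frac{k_j}{\hat\mu}+\frac{H^2}{\hat k\hat b_{\hat k}}\Big)\lesssim\hat U+\frac{k_j\hat\nu}{\epsilon^2},\qquad \hat U=\frac{H^2+1/\hat p}{\epsilon^2}. \tag{15}$$

If $d>r$, then batch $j$ is reached with probability at most $5^{-j}$. Since $\hat\nu\le H$, summing (15) shows that the expected charge is $\lesssim\hat U$.

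If $d\le r$, then the base arm is $\epsilon$-optimal, $\hat k\le k^*$, and $\hat\nu\le2\nu$. Only batches with $2^j<\hat k$ are charged, at one unit per cycle. By (15), such a batch has $N_j\lesssim2^{-j}\hat U+\nu/\epsilon^2$. As in Lemma 5.3(a), at most $t2^{-j}$ of its cycles begin in the first $t$ slots. There are at most $1+\log_2\hat k$ such batches. Using this or (11), whichever is better, the charge is

$$\lesssim\hat U+\frac\nu{\epsilon^2}\ln\big(2+\min\{\epsilon^2t,\hat k\}\big).$$

*Step 4: averaging over the estimate.* To finish the proof of (12), it suffices to show that

$$E\big[\mathbf 1\{\hat k<\infty\}/\hat p\big]\lesssim H(H+\tau), \tag{16}$$

where the variable is zero if no estimate exists. In the estimation stage $F(\hat\theta)\le\ln2$, so $X/2\le\Lambda(\hat\theta)\le\hat p\,\Gamma$ and $X/2\le\hat qZ$.

If $\mu\ge1/2$, then $1/\hat p\le2\Gamma/m_0$, and (14) gives (16).

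If $\mu<1/2$, then $1/q\le2\tau$. On the event $\hat k<\infty$, Theorem 4.2(c) gives

$$\frac1{\hat p}=\frac{\hat\tau}{\hat\mu}\le\frac{2H}{c\hat q}\le\frac{4H}{c}\cdot\frac ZX.$$

Now $X=\max\{m_0,X_0\}$, and given $X_0$ each of these $X$ bursts has mean length $1/q$. Thus $E[Z/X]=1/q$, and (16) follows.

*Step 5: the asymptotic bound.* Let $k^*=\infty$. The estimation stage has expected charge at most $n_0+m_0/p$, whatever $t$ is. By Steps 2–4, the conditional expected charge of monitoring, divided by $\ln t$, is bounded for all $t\ge2$ by an integrable function of $\hat\theta$. By the reverse Fatou lemma, it suffices to bound its upper limit for each fixed $\hat\theta$.

If $\hat k<\infty$, the expected charge is bounded in $t$ by Step 3. If $\hat k=\infty$ and $d>r$, it is also bounded: batch $j$ is reached with probability at most $5^{-j}$ and has at most $m/p$ cycles in conditional expectation. If $\hat k=\infty$ and $d\le r$, then $m\lesssim(\epsilon+\Delta)^{-2}$ by Theorem 4.2(a), and Lemma 5.3(a) with $M=\nu_B+m\nu$ gives (13). ■

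*Remark:* Every cycle that uses an arm which is not $\epsilon$-optimal has charge at least 1, and the charge is fixed when the cycle begins. Suppose that the first success of each burst is counted too, so that only prolonging successes are exempt, as in [1]. Then our bounds at most double. If every success is counted, they are multiplied by at most $1+1/q$. So even under the strictest count, ECM needs no bound on $\alpha$, has logarithmic regret on every channel, and has bounded regret when $k^*<\infty$. The lower bounds below hold for all three ways of counting.

## VI. Lower Bounds

Throughout this section $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ is a sufficiently small constant that depends only on $c$.

Fix a learner. Let $\mathrm{KL}_s$ be the relative entropy between the laws of its first $s$ slots under $\theta$ and under $\theta'$, and let $\mathrm{kl}$ be the Bernoulli relative entropy. By the chain rule, $\mathrm{KL}_s$ is the expectation under $\theta$ of the sum, over SA slots, of the $\mathrm{kl}$ between the two beliefs. For any $[0,1]$-valued function $Y$ of these slots, data processing gives $\mathrm{KL}_s\ge\mathrm{kl}(E_\theta Y,E_{\theta'}Y)$ [14]. We also use $\mathrm{kl}(y,y')\le(y-y')^2/(y'(1-y'))$.

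*Lemma 6.1:* (a) If $\alpha'=\alpha$, then $\mathrm{KL}_s\le\mathrm{kl}(\mu,\mu')\,s/\tau$. If also $\Delta>\epsilon$, then $\mathrm{KL}_s\lesssim\mathrm{kl}(\mu,\mu')\,\mathrm{Reg}_\theta(s)$.

(b) Suppose $\Delta>\epsilon$ and $J'_\infty>c+\epsilon$. If $\mathrm{Reg}_\theta(s)$ and $\mathrm{Reg}_{\theta'}(s)$ are both at most $R$, where $0<R\le(1-c)s/4$, then $\mathrm{KL}_s\gtrsim\ln(s/R)\ge1$.

*Proof:* (a) Consider an SA slot for which the last known state is $i$ and dates from $j$ slots earlier. The two beliefs are $\alpha^ji+(1-\alpha^j)\mu$ and $\alpha^ji+(1-\alpha^j)\mu'$. By convexity, the slot contributes at most $(1-\alpha^j)\,\mathrm{kl}(\mu,\mu')$. The first claim follows because $1-\alpha^j\le j/\tau$ and the values of $j$ sum to at most $s$.

Under $\theta$, the slot is a failure with probability at least $(1-\alpha^j)(1-\mu)$. If $\Delta>\epsilon$, then $\mu\le c$, and by Theorem 3.1(b) every failure counts toward the regret. This gives the second claim.

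(b) Let $Y$ be the fraction of the first $s$ slots that use arm $\infty$. By Theorem 3.1(b), no finite arm is $\epsilon$-optimal for $\theta$, and arm $\infty$ is not $\epsilon$-optimal for $\theta'$. Under $\theta$, each slot is good with probability at most $\mu\le c$. Hence

$$E_\theta Y\ge1-c-R/s\ge y_0:=\tfrac34(1-c),\qquad E_{\theta'}Y\le R/s\le y_0/3.$$

So $\mathrm{KL}_s\ge\mathrm{kl}(y_0,R/s)\ge y_0\big(\ln(y_0s/R)-1\big)$. Since $y_0s/R\ge3>e$, this is $\gtrsim\ln(s/R)$. ■

For a given $\alpha$, put $\mu_c=c/(\nu(1-c\alpha\beta))$, so that $J_\infty=c\mu/\mu_c$. Then $\mu_c\le c$ and $\mu_c\lesssim1/\nu$. Let $\theta^\pm(\alpha)$ be the channels with correlation $\alpha$ and $\mu^\pm=\mu_c(1\pm2\epsilon/c)$. They have $J_\infty=c\pm2\epsilon$, and $\mu^+\le(1+c)/2$. Any channel with correlation $\alpha$ and $\Delta>\epsilon$ has $\mu^+-\mu=\mu_c(\Delta+2\epsilon)/c$, and therefore

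$$\mathrm{kl}(\mu,\mu^+)\lesssim\Delta^2/\nu. \tag{17}$$

*Theorem 6.2:* For every $B\in[0,1)$, every $t\ge1$ and every learner, even one that knows $B$ and $t$,

$$\sup_{\theta\in\Theta_B}\mathrm{Reg}_\theta(t)\gtrsim\min\Big\{t,\ \frac{H(H+\tau_B)+\nu_B\ln(2+\epsilon^2t)}{\epsilon^2}\Big\}. \tag{18}$$

*Proof:* Let $R$ be the supremum. We first show that $R\gtrsim\min\{t,H^2/\epsilon^2\}$.

Take the two memoryless channels with $\mu=c\pm x$, where $x=8\epsilon/((1-c)H)$. For small $\epsilon_0$, both have $0<\mu\le(1+c)/2$. For $\alpha=0$, (3) becomes

$$W_k=\frac{H(\mu-c)}{(1-\beta\mu)A_k+\beta\mu}.$$

On the lower channel, arm 1 has loss at least $Hx>\epsilon$. On the upper channel, $A_k\ge2$ for $k\ge2$, so every arm other than arm 1 has loss at least $Hx(1-\mu)/(2-\mu)\ge2\epsilon$.

On both channels, each slot is bad with probability at least $(1-c)/2$, independently of the arm chosen for it. Let $Y$ be the fraction of the first $s\le t$ slots that use arm 1. Then

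$$R\ge\tfrac12(1-c)\,s\,\max\{E_-Y,\ 1-E_+Y\}.$$

By Lemma 6.1(a), $\mathrm{KL}_s\lesssim s\epsilon^2/H^2$. Take $s=\min\{t,\lfloor c_1H^2/\epsilon^2\rfloor\}$ for a small constant $c_1$. Pinsker's inequality gives $E_+Y-E_-Y\le1/2$, so the maximum is at least $1/4$. This proves the first bound.

We may assume that $R\le c_2t$ for a small constant $c_2\le(1-c)/4$, since otherwise (18) holds. The first bound then gives $u:=\epsilon^2R\gtrsim H^2$.

Apply Lemma 6.1 and (17) to $\theta=\theta^-(B)$ and $\theta'=\theta^+(B)$. The choice $s=\lceil4R/(1-c)\rceil$ satisfies $s\le t$ and $s\lesssim R$, and it gives $u\gtrsim\nu_B\tau_B$. Since $\nu_B\ge\frac12\min\{H,\tau_B\}$ and $u\gtrsim H^2$, it follows that $u\gtrsim H(H+\tau_B)$. The choice $s=t$ gives $u\gtrsim\nu_B\ln(t/R)$.

Finally, $2+\epsilon^2t\le(t/R)\,\nu_B\,(2+u/\nu_B)$. Hence

$$\nu_B\ln(2+\epsilon^2t)\le\nu_B\ln(t/R)+\nu_B^2+\nu_B+u\lesssim u,$$

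where we used $\nu_B\le H$. ■

The next theorem accounts for both terms in (13).

*Theorem 6.3:* Let $B\in[0,1]$, and suppose that a learner has regret $O(\sqrt t)$ on each channel in $\Theta_B$.

(a) Every $\theta\in\Theta_B$ with $\Delta>\epsilon$ has $\liminf_t\mathrm{Reg}_\theta(t)/\ln t\gtrsim\nu/\Delta^2$.

(b) Some memoryless channel $\theta$ has $\liminf_t\mathrm{Reg}_\theta(t)/\ln t\gtrsim\nu_B$.

*Proof:* For any pair in $\Theta_B$ with $\Delta>\epsilon$ and $J'_\infty>c+\epsilon$, Lemma 6.1(b) gives $\mathrm{KL}_t\gtrsim\ln t$ for all large $t$. Part (a) follows from Lemma 6.1(a) and (17), with $\theta'=\theta^+(\alpha)$.

For (b), take $\theta'=\theta^+(\min\{B,\beta\})$. Then $\nu'\ge\nu_B/2$, so $\mu'\lesssim1/\nu_B$. Let $\theta$ be memoryless, with $\mu$ so small that

$$\mu<c-\epsilon,\qquad \mu\le p',\qquad \mu\ln(1/q')\le\mu'.$$

Every belief $b'$ under $\theta'$ is at least $p'$, so $\mathrm{kl}(\mu,b')\le-\ln(1-b')$. This is $\lesssim\mu'$ if the last known state is bad, and it is at most $\ln(1/q')$ if that state is good.

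Let $N$ be the expected number of SA slots up to time $t$ under $\theta$. Each SA slot of the second kind follows its own success, so there are at most $\mu N$ of them in expectation. Thus $\mathrm{KL}_t\lesssim\mu'N$. Every failure counts toward the regret, so $(1-c)N\le\mathrm{Reg}_\theta(t)$. Hence $\ln t\lesssim\mathrm{Reg}_\theta(t)/\nu_B$ for all large $t$. ■

*Corollary 6.4:* For $B<1$ and $\epsilon\le\epsilon_0$, the right side of (18) is the minimax regret over $\Theta_B$, up to factors that depend only on $c$, and ECM attains it. ECM with input 1 attains it for all $B\in[\beta,1)$ simultaneously. For $B<\beta$, ECM with input 1 attains it up to an added term of order $H\ln(2+\epsilon^2t)$. No learner with regret $O(\sqrt t)$ on all channels can avoid a term of order $H\ln t$, even on $\Theta_0$.

*Proof:* On $\Theta_B$ we have $\tau\le\tau_B$ and $\nu\le\nu_B$, and the regret never exceeds $t$. So (12) matches (18). With input 1, the term $\nu_B$ in (12) is replaced by $H$, and $H\le2\nu_B$ when $B\ge\beta$. The last claim is Theorem 6.3(b) with $B=1$. ■

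## VII. Conclusion

For small $\epsilon$, we have determined up to constant factors how many slots a transmitter must spend on $\epsilon$-suboptimal policies when learning a Gilbert-Elliott channel with discounted rewards. The coefficient of $\ln t$ is governed by the shorter of the channel memory and the discount horizon. Longer memory contributes only an additive cost. A known bound on the correlation is not needed, and the price of not having one is of order $\ln t/(1-\beta)$.

The numerical constants in ECM were chosen to keep the proofs short and are too large for practical use. Reducing them, finding the sharp dependence on the reward ratio $c$, and treating negatively correlated channels are not addressed here.

## References

[1] Y. Wu and B. Krishnamachari, "Online learning to optimize transmission over an unknown Gilbert-Elliott channel," in *Proc. WiOpt*, 2012.

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, 2002.

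[3] A. Laourine and L. Tong, "Betting on Gilbert-Elliot channels," *IEEE Transactions on Wireless Communications*, 2010.

[4] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access," *IEEE Transactions on Information Theory*, vol. 56, no. 11, 2010.

[5] N. Nayyar, Y. Gai, and B. Krishnamachari, "On a restless multi-armed bandit problem with non-identical arms," in *Proc. Allerton*, 2011.

[6] S. Filippi, O. Cappé, and A. Garivier, "Regret bounds for opportunistic channel access," arXiv:0908.0319, 2009.

[7] R. Ortner, D. Ryabko, P. Auer, and R. Munos, "Regret bounds for restless Markov bandits," arXiv:1209.2693, 2012.

[8] R. Meshram, A. Gopalan, and D. Manjunath, "Optimal recommendation to users that react: Online learning for a class of POMDPs," arXiv:1603.09233, 2016.

[9] T. Hira, V. Boone, U. Ayesta, and I. M. Verloop, "Learning in Markovian bandits with non-observable states and constrained decision epochs," arXiv:2606.27448, 2026.

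[10] S. M. Kakade, *On the Sample Complexity of Reinforcement Learning*, Ph.D. thesis, University College London, 2003.

[11] N. Merlis and S. Mannor, "Lenient regret for multi-armed bandits," in *Proc. AAAI*, 2021.

[12] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Annals of Mathematical Statistics*, vol. 41, no. 5, 1970.

[13] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, vol. 6, no. 1, 1985.

[14] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Mathematics of Operations Research*, vol. 44, no. 2, 2019.
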